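\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{array}
\usepackage{booktabs}

\renewcommand{\arraystretch}{1.3}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}

\title{The Critical Horizon of Entropy-Regularized\\ Bayesian Markowitz Beyond Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
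\maketitle

\begin{abstract}
We solve the entropy-regularized Bayesian Markowitz problem for any number of assets with known constant volatility and any drift prior with finite second moment. The value is explicit at every horizon. A square-integrable optimal policy exists if and only if one explicit integral is finite; it is then unique and Gaussian, and its mean is the unregularized feedback. The integral is finite below a critical horizon $T_*$ and infinite above it, and we give an exact variational formula for $T_*$. Au (2026) found $T_*=7/(2P_0)$ for one asset and a Gaussian prior of variance $P_0$. In general the relevant parameter is the tail variance $P_*$ of the Sharpe ratio. When $0<P_*<\infty$, the possible values of $P_*T_*$ are exactly $[2,7/2]$, and exactly $[3,7/2]$ for log-concave priors, in every dimension. Bounded priors admit an optimizer at every horizon, and priors that are not sub-Gaussian admit no square-integrable optimizer at any horizon.
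\end{abstract}

\newpage
\section{Introduction}
\label{sec:intro}

An investor who follows \citet{markowitz1952} needs expected returns, and must learn them while trading. An investor who uses reinforcement learning also randomizes positions. Three lines of work describe these two activities in continuous time.

\begin{enumerate}
\item \textbf{Learning the drift.} \citet{karatzas2001} and \citet{xiong2007} treat unknown drift by filtering and martingale methods. \citet{defranco2019} reduce the Markowitz problem with a sub-Gaussian prior to a semilinear PDE. \citet[Theorem 3.1]{bauerle2026} give the optimal strategy for any integrable prior, in a class that does not require square-integrable positions.

\item \textbf{Randomizing the position.} \citet{wzz2020} introduce entropy-regularized relaxed controls. \citet{wang2020} solve the resulting mean--variance problem for a fixed drift, and \citet{wang2019} treats several assets.

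\item \textbf{Doing both.} \citet{au2026} solves the combined problem for one asset and a prior $\N(m_0,P_0)$. The optimal mean does not depend on the entropy weight, a property called orthogonality there. The candidate optimizer is square integrable exactly when $P_0T<7/2$, and the value is identified in that range. Later work changes the criterion: \citet{chen2026} penalize divergence from a Gaussian posterior, and \citet{au2026b} places the entropy penalty on an adversary.
\end{enumerate}

The solution and the threshold in \citet{au2026} come from the Kalman--Bucy filter and Gaussian integrals. This leaves open whether they describe learning in general or only the conjugate prior. We keep the criterion and the integrability requirement, and remove the restrictions on the form of the prior, the dimension and the horizon. Orthogonality persists. The number $7/2$ turns out to be the upper end of an interval, which we determine.

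\subsection{Summary of Results}

Throughout, the volatility matrix is known, constant and invertible, and the Sharpe ratio $\rho\in\R^d$ has a prior with finite second moment.

\begin{enumerate}
\item \textbf{Value and orthogonality.} The value is explicit for every $T$, including horizons at which it is not attained. Any optimizer is Gaussian, with the unregularized feedback as its mean (Theorem~\ref{thm:main}).

\item \textbf{Exact existence criterion.} An admissible optimizer exists if and only if the variance of the candidate policy is integrable (Theorem~\ref{thm:main}). The difficult point is that the mean is then automatically square integrable. We deduce this from a Harnack-type inequality (Lemma~\ref{lem:harnack}).

\item \textbf{Critical horizon.} An admissible optimizer exists for $T<T_*$ and does not for $T>T_*$, where $T_*$ is given by a variational formula in the prior masses of unit cubes (Theorem~\ref{thm:horizon}).

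\item \textbf{Sharp constants.} Define the \emph{tail variance}
\begin{equation}
\label{eq:Pstar}
P_*:=\inf\big\{P>0:\ \E\,e^{|\rho|^2/(2P)}<\infty\big\}\in[0,\infty].
\end{equation}
Theorem~\ref{thm:sharp} gives the table below. In the first three rows $0<P_*<\infty$, and every point of both intervals occurs in every dimension.
\end{enumerate}

\begin{center}
\begin{tabular}{ll}
\toprule
Prior & Critical horizon \\
\midrule
Asymptotically quadratic log-density & $P_*T_*=7/2$ \\
Log-concave & $P_*T_*\in[3,7/2]$ \\
General & $P_*T_*\in[2,7/2]$ \\
\midrule
$P_*=0$ (for example, bounded support) & $T_*=\infty$ \\
$P_*=\infty$ (for example, Laplace) & $T_*=0$ \\
\bottomrule
\end{tabular}
\end{center}

Several ingredients are known. The change of measure is that of \citet{karatzas2001}, and the unregularized feedback is the strategy of \citet[Theorem 3.1]{bauerle2026}. The coefficient $A$ below is the opportunity process of \citet{cerny2007}. The cost identity combines completion of squares, as in \citet{lim2002}, with the Gibbs minimization used by \citet{wzz2020}. Our main contributions are the existence criterion, the formula for $T_*$ and the sharp constants.

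\subsection{Key Notation}

Auxiliary symbols are collected in Appendix~\ref{app:notation}.

\begin{center}
\begin{tabular}{p{1.8cm} p{10cm}}
\toprule
$\rho,\ \nu$ & Vector of Sharpe ratios and its prior \\
$F_t$ & Likelihood of the observations up to time $t$ \\
$G_t$ & Price at time $t$ of the claim $1/F_T$ \\
$A_t,\ k_t$ & Curvature $1/(F_tG_t)$ and feedback gain $\nabla\log G$ \\
$Z_t$ & Tracking error $X_t-w$ \\
$P_*,\ T_*$ & Tail variance and critical horizon \\
\bottomrule
\end{tabular}
\end{center}

The letter $C$ and the notation $O(\cdot)$ involve finite constants that may depend on $\nu$, $d$ and $T$ and may change between lines. In the products $\pi\tau$ and $2\pi$, the symbol $\pi$ is the usual constant.

\section{Problem Formulation}
\label{sec:setup}

\subsection{Market Model}

There is a bank account with rate $r$, and there are $d$ risky assets with
\[
dS_t=\operatorname{diag}(S_t)(\mu\,dt+\sigma\,dW_t).
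\]
Here $W$ is a $d$-dimensional Brownian motion and $\sigma$ is a known invertible matrix. Put $\rho:=\sigma^{-1}(\mu-r\mathbf 1)$. A scalar Brownian motion $B$ carries the investor's randomization.

\begin{assumption}
\label{assump:prior}
Under $\mathbb P$, the objects $\rho$, $W$ and $B$ are independent, and the law $\nu$ of $\rho$ has finite second moment.
\end{assumption}

This assumption is in force throughout. The prior may be discrete, singular or supported on a subspace.

\subsection{Bayesian Filtering}

Observing prices amounts to observing $Y_t:=\rho t+W_t$. Fix $T>0$, and let $(\F_t)_{t\le T}$ be the augmented filtration of $(Y,B)$. For $t>0$ define
\[
F(t,y):=\int e^{x\cdot y-t|x|^2/2}\,\nu(dx),\qquad F_t:=F(t,Y_t),\qquad F_0:=1,
\]
and set $d\Q:=F_T^{-1}d\mathbb P$ on $\F_T$. Apply the Cameron--Martin formula conditionally on $\rho$ and integrate over $\nu$. This shows that $(Y,B)$ is a Brownian motion under $\Q$, that $(F_t)$ is a continuous $\Q$-martingale, and that
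\begin{equation}
\label{eq:bayes}
\E[\xi]=\E^\Q[F_t\,\xi]\qquad\text{for every $\F_t$-measurable }\xi\ge0.
\end{equation}
The posterior at time $t$ is $F_t^{-1}e^{x\cdot Y_t-t|x|^2/2}\nu(dx)$, whatever the investor does.

\subsection{Wealth Dynamics}

A \emph{policy} is an $(\F_t)$-progressive family $(\pi_t)$ of probability densities on $\R^d$ with $\int_0^T\!\int|u|^2\pi_t(u)\,du\,dt<\infty$ almost surely. The vector $u$ lists the discounted amounts held in the risky assets. Write $\bar u_t$ for the mean of $\pi_t$. Discounted wealth starts at $x_0$ and follows
\begin{equation}
\label{eq:wealth}
dX_t=(\sigma^\top\bar u_t)\cdot dY_t+\varsigma_t\,dB_t,\qquad
\varsigma_t^2:=\int|\sigma^\top(u-\bar u_t)|^2\pi_t(u)\,du.
\end{equation}

\begin{remark}[The second noise]
\citet{au2026} specifies the relaxed dynamics by their generator. For $d=1$ and a Gaussian prior, \eqref{eq:wealth} realizes that generator. The noise $B$ is needed because the policy variance enters the quadratic variation of $X$ but not its covariation with $Y$; the same representation is used by \citet{chen2026}. We include $B$ in the filtration so that policies may depend on current wealth, as the optimizer of \citet{au2026} does.
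\end{remark}

\subsection{Entropy-Regularized Objective}

\begin{definition}[Admissible policy]
\label{def:admissible}
A policy is admissible if
\[
\E\int_0^T\!\!\int|u|^2\pi_t(u)\,du\,dt<\infty.
\]
\end{definition}

Fix an entropy weight $\tau>0$ and a target $w\in\R$, the multiplier in the embedding of \citet{zhou2000}. With $Z_t:=X_t-w$ and $H(\pi_t):=\int\pi_t\log\pi_t\,du$, define
\begin{equation}
\label{eq:objective}
J(\pi):=\E[Z_T^2]+\tau\,\E\int_0^TH(\pi_t)\,dt,\qquad V:=\inf_{\pi\text{ admissible}}J(\pi).
\end{equation}
Relative entropy with respect to a Gaussian law is nonnegative, so $H(\pi_t)\ge-C-\int|u|^2\pi_t\,du$. Hence $J(\pi)\in(-\infty,\infty]$ for admissible $\pi$.

\section{Value Function and Optimal Policy}
\label{sec:value}

\subsection{The Candidate Policy}

For $0\le t\le T$ let
\[
G(t,y):=\E\Big[\frac1{F(T,y+W_{T-t})}\Big],\qquad h_t(y):=-\log G(t,y),
\]
and set
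\[
G_t:=G(t,Y_t),\qquad k_t:=-\nabla h_t(Y_t),\qquad A_t:=\frac1{F_tG_t}.
\]
None of these depends on $\tau$ or $w$. The candidate feedback at tracking error $z$ is
\begin{equation}
\label{eq:candidate}
\Pi_t(z):=\N\Big((\sigma^\top)^{-1}k_t\,z,\ \frac{\tau}{2A_t}(\sigma\sigma^\top)^{-1}\Big).
\end{equation}

\begin{lemma}[Basic bounds]
\label{lem:basic}
Each $h_t$ is finite, smooth and convex. Uniformly in $t\in[0,T]$ and $y\in\R^d$,
\begin{align}
-C(1+|y|)\le h_t(y)&\le\frac{|y|^2}{2T}+\frac d2,\label{eq:h}\\
y\cdot\nabla h_t(y)&\ge\frac T2|\nabla h_t(y)|^2-C(1+|y|),\label{eq:coercive}\\
|\nabla h_t(y)|&\le C(1+|y|).\label{eq:grad}
\end{align}
Moreover,
\begin{equation}
\label{eq:moments}
\sup_{t\le T}\E\big[|\log F_t|+|\log G_t|\big]<\infty,\qquad
\sup_{t\le T}\E\big[(1+|k_t|^2)G_t^2\big]<\infty.
\end{equation}
\end{lemma}

\begin{proof}
For a Borel set $E$ with $\nu(E)>0$, put $b_E:=\E[\rho\mid\rho\in E]$. Jensen's inequality on $E$ and completion of the square give a constant $c_E>0$ with
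\begin{equation}
\label{eq:Fbounds}
c_E\,e^{b_E\cdot y}\le F(t,y)\le e^{|y|^2/(2t)},\qquad 0<t\le T.
\end{equation}
The lower bound shows that $G$ is finite and smooth in $y$, with
\begin{equation}
\label{eq:Gupper}
G(t,y)\le C_E\,e^{-b_E\cdot y}.
\end{equation}
This gives the left half of \eqref{eq:h}. The right half follows from Jensen's inequality:
\[
h_t(y)\le\E\log F(T,y+W_{T-t})\le\frac{|y|^2+(T-t)d}{2T}.
\]
The function $h_T=\log F(T,\cdot)$ is convex by H\"older's inequality. Marginals of log-concave functions are log-concave \citep{prekopa1973}, so every $h_t$ is convex.

Let $c=\nabla h_t(y)$. The tangent inequality at $y$, evaluated at the point $Tc$, reads
\[
h_t(y)+c\cdot(Tc-y)\le h_t(Tc)\le\frac T2|c|^2+\frac d2.
\]
With \eqref{eq:h} this is \eqref{eq:coercive}. Since $c\cdot y\le|c||y|$, \eqref{eq:grad} follows.

The first bound in \eqref{eq:moments} follows from \eqref{eq:h}, \eqref{eq:Fbounds} and $\E|Y_t|^2=td+t^2\E|\rho|^2$. For the second, partition $\R^d$ into $2^d$ orthants and discard those of mass zero. If $\rho$ lies in the orthant $E$, then $b_E\cdot\rho\ge0$, so \eqref{eq:Gupper} gives $G_t\le C_Ee^{-b_E\cdot W_t}$. Therefore
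\[
(1+|k_t|^2)G_t^2\le C(1+|\rho|^2+|W_t|^2)\,e^{C|W_t|},
\]
whose expectation is bounded because $\rho$ and $W$ are independent.
\end{proof}

The function $G$ solves the backward heat equation. Thus $G_t=\E^\Q[F_T^{-1}\mid\F_t]$ is a positive $\Q$-martingale with $dG_t=G_tk_t\cdot dY_t$.

Given a positive continuous process $\chi$ adapted to $Y$, consider the feedback
\begin{equation}
\label{eq:pichi}
\pi^\chi_t:=\N\Big((\sigma^\top)^{-1}k_tZ_t,\ \frac{\tau\chi_t}2(\sigma\sigma^\top)^{-1}\Big).
\end{equation}
Its state equation is $dZ_t=Z_tk_t\cdot dY_t+\varsigma_t\,dB_t$, where $\varsigma_t^2=(\tau d/2)\chi_t$. This linear equation has the unique solution
\[
Z_t=G_t\Big(\frac{Z_0}{G_0}+\int_0^t\frac{\varsigma_s}{G_s}\,dB_s\Big).
\]
Since $B$ is independent of $Y$,
\begin{equation}
\label{eq:condvar}
\E[Z_t^2\mid Y]=G_t^2\Big(\frac{Z_0^2}{G_0^2}+\frac{\tau d}2\int_0^t\frac{\chi_s}{G_s^2}\,ds\Big).
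\end{equation}
We write $\pi^*$ for the policy with $\chi=1/A$. It is the unique policy, up to null sets, that satisfies $\pi_t=\Pi_t(Z_t)$.

\subsection{Cost Identity}

For a policy $\pi$ with tracking error $Z$, put
\[
R_t:=\int|\sigma^\top u-k_tZ_t|^2\pi_t(u)\,du,\qquad
\ell_t:=\tau\log|\det\sigma|-\frac{\tau d}2\log\frac{\pi\tau}{A_t}.
\]
The process $\ell$ does not depend on the policy, and it is integrable by \eqref{eq:moments}. Writing out the density of \eqref{eq:candidate} gives
\begin{equation}
\label{eq:gibbs}
A_tR_t+\tau H(\pi_t)=\ell_t+\tau\KL\big(\pi_t\,\|\,\Pi_t(Z_t)\big).
\end{equation}

\begin{proposition}[Cost identity]
\label{prop:identity}
If $Z$ is a $\Q$-martingale, then
\begin{equation}
\label{eq:square}
\E[Z_T^2]=A_0Z_0^2+\E\int_0^TA_tR_t\,dt\qquad\text{in }[0,\infty].
\end{equation}
For every admissible policy, $Z$ is a $\Q$-martingale and
\begin{equation}
\label{eq:identity}
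J(\pi)=A_0Z_0^2+\E\int_0^T\ell_t\,dt+\tau\,\E\int_0^T\KL\big(\pi_t\,\|\,\Pi_t(Z_t)\big)\,dt.
\end{equation}
\end{proposition}

\begin{proof}
Let $U:=Z^2/G$. Since $R_t=|\sigma^\top\bar u_t-k_tZ_t|^2+\varsigma_t^2$, It\^o's formula shows that $U_t-\int_0^tR_s/G_s\,ds$ is a continuous local $\Q$-martingale, for any policy. Choose increasing localizing times $T_n$ that almost surely equal $T$ eventually. Then
\begin{equation}
\label{eq:local}
\E^\Q[U_{T_n}]=A_0Z_0^2+\E^\Q\int_0^{T_n}\frac{R_t}{G_t}\,dt.
\end{equation}
By \eqref{eq:bayes}, $\E^\Q[U_T]=\E[Z_T^2]$ and $\E^\Q[R_t/G_t]=\E[A_tR_t]$. Fatou's lemma gives ``$\le$'' in \eqref{eq:square}. If $Z$ is a $\Q$-martingale, the conditional Cauchy--Schwarz inequality gives
\[
Z_{T_n}^2\le\E^\Q[U_T\mid\F_{T_n}]\;\E^\Q[G_T\mid\F_{T_n}]=\E^\Q[U_T\mid\F_{T_n}]\;G_{T_n}.
\]
So $\E^\Q[U_{T_n}]\le\E^\Q[U_T]$, and monotone convergence gives ``$\ge$''.

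For an admissible policy, $\E[F_T^{-2}]=G_0$ yields
\[
\E^\Q\big[\langle Z\rangle_T^{1/2}\big]=\E\big[F_T^{-1}\langle Z\rangle_T^{1/2}\big]\le\big(G_0\,\E\langle Z\rangle_T\big)^{1/2}<\infty.
\]
By the Burkholder--Davis--Gundy inequality, $Z$ is a $\Q$-martingale. Add the entropy term to \eqref{eq:square} and use \eqref{eq:gibbs}. All terms have integrable negative parts, so \eqref{eq:identity} follows.
\end{proof}

\subsection{Integrability of the Mean Control}

The variance of $\pi^*$ is integrable exactly when
\begin{equation}
\label{eq:I}
\I(T):=\int_0^T\E\Big[\frac1{A_t}\Big]dt=\int_0^T\E^\Q\big[F_t^2G_t\big]dt=\int_0^T\E^\Q\Big[\frac{F_t^2}{F_T}\Big]dt
\end{equation}
is finite. Admissibility also involves the mean, through which all earlier randomization is fed back. In \citet{au2026} the gain is a negative multiple of the posterior mean, and the feedback contributes a nonpositive drift to $Z^2$. That argument uses the Gaussian form of the gain. We replace it with the following estimate.

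For $0<s<t\le T$ and $y,y'\in\R^d$, write
\begin{equation}
\label{eq:D}
q:=t-s,\qquad\theta:=\frac st,\qquad
\D:=\frac{|y'-y|^2}{2q}+\frac{|y-\theta y'|^2}{2\theta q}.
\end{equation}
The two terms of $\D$ are the exponents in the $\Q$-densities of $Y_t$ given $Y_s$ and of $Y_s$ given $Y_t$.

\begin{lemma}[Harnack inequality]
\label{lem:harnack}
Uniformly in $s,t,y,y'$,
\begin{equation}
\label{eq:harnack}
\Big(\frac{G(t,y')}{G(s,y)}\Big)^3\le C\exp\Big(\frac{39}{40}\D\Big),
\qquad q\big(|y|^2+|y'|^2\big)\le C\D.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:harnack}. The classical inequality of \citet{liyau1986} controls the first power of the ratio by the first term of $\D$. We need the third power, with a coefficient of $\D$ strictly below one.

\begin{proposition}[The variance controls the mean]
\label{prop:mean}
Under $\pi^*$,
\[
\E\int_0^T|k_t|^2Z_t^2\,dt\le C\big(Z_0^2+\tau\,\I(T)\big).
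\]
\end{proposition}

\begin{proof}
Use \eqref{eq:condvar} with $\chi=FG$. The term containing $Z_0^2$ is bounded by \eqref{eq:moments}. By \eqref{eq:bayes}, it remains to show that
\[
M:=\iint_{0<s<t<T}\E^\Q\Big[|k_t|^2\,\frac{F_sF_tG_t^2}{G_s}\Big]ds\,dt\le C\,\I(T).
\]
We use a Schur test. Let $g_t$ be the density of $\N(0,t\,\mathrm{Id})$, and set
\[
\varphi(t,y):=F(t,y)\sqrt{G(t,y)g_t(y)},\qquad\text{so that}\qquad\int_0^T\!\!\int\varphi^2\,dy\,dt=\I(T).
\]
The $\Q$-density of $(Y_s,Y_t)$ at $(y,y')$ equals both $g_s(y)g_q(y'-y)$ and $g_t(y')g_{\theta q}(y-\theta y')$. It therefore equals their geometric mean,
\[
\sqrt{g_s(y)g_t(y')}\;(2\pi q)^{-d/2}\,\theta^{-d/4}\,e^{-\D/2}.
\]
Also $F_sF_tG_t^2/G_s=F_s\sqrt{G_s}\cdot F_t\sqrt{G_t}\cdot(G_t/G_s)^{3/2}$. Put
\[
\mathcal K:=(1+|y'|^2)\,q^{-d/2}e^{-\D/80}.
\]
Integrating over $s<t$ and $y,y'$, we obtain from \eqref{eq:grad} and \eqref{eq:harnack}
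\begin{equation}
\label{eq:schur}
M\le C\int\mathcal K\,\theta^{-d/4}\varphi(s,y)\varphi(t,y')
\le C\int\mathcal K\,\big[\varphi(s,y)^2+\theta^{-d/2}\varphi(t,y')^2\big].
\end{equation}
By the second part of \eqref{eq:harnack}, there is $\varepsilon>0$ such that $e^{-\D/80}$ is bounded by each of
\[
e^{-\varepsilon|y'-y|^2/q-\varepsilon q|y|^2}\qquad\text{and}\qquad e^{-\varepsilon|y-\theta y'|^2/(\theta q)-\varepsilon q|y'|^2}.
\]
These two bounds give, respectively,
\begin{align*}
\int_s^T\!\!\int\mathcal K\,dy'\,dt&\le C\int_0^T(1+|y|^2)e^{-\varepsilon q|y|^2}dq\le C,\\
\int_0^t\!\!\int\theta^{-d/2}\mathcal K\,dy\,ds&\le C\int_0^T(1+|y'|^2)e^{-\varepsilon q|y'|^2}dq\le C.
\end{align*}
Tonelli's theorem in \eqref{eq:schur} now yields $M\le C\,\I(T)$.
\end{proof}

\subsection{Solution for a General Prior}

\begin{theorem}[Value, existence and orthogonality]
\label{thm:main}
Under Assumption~\ref{assump:prior}, the following hold for all $d\ge1$, $T>0$, $\tau>0$ and $x_0,w\in\R$.
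\begin{enumerate}
\item[(i)] The value is finite and equals
\begin{equation}
\label{eq:value}
V=\frac{(x_0-w)^2}{G(0,0)}+\tau T\log|\det\sigma|-\frac{\tau d}2\int_0^T\E\log(\pi\tau F_tG_t)\,dt.
\end{equation}
\item[(ii)] An admissible optimal policy exists if and only if $\I(T)<\infty$. In that case it is $\pi^*$, uniquely up to $dt\otimes d\mathbb P$-null sets.
\item[(iii)] The mean feedback $u_t=(\sigma^\top)^{-1}k_tZ_t$ does not depend on $\tau$. Used without randomization, it is square integrable at every horizon and minimizes $\E[Z_T^2]$ among square-integrable strategies.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The right side of \eqref{eq:value} is $A_0Z_0^2+\E\int_0^T\ell_t\,dt$. It is a finite lower bound for $V$ by \eqref{eq:identity}. To approach it, take $\chi^n:=\min(1/A,\,nG^2)$ in \eqref{eq:pichi}. By \eqref{eq:condvar}, both $\chi^n_t$ and $\E[Z_t^2\mid Y]$ are at most a constant multiple of $G_t^2$, the constant depending on $n$. So $\pi^{\chi^n}$ is admissible by \eqref{eq:moments}. With $r_t:=A_t\chi^n_t=\min(1,nG_t/F_t)$,
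\[
\KL\big(\pi^{\chi^n}_t\,\|\,\Pi_t(Z_t)\big)=\frac d2(r_t-1-\log r_t)\le\frac d2\Big(\log\frac{F_t}{G_t}-\log n\Big)^+.
\]
This tends to zero in $L^1(dt\otimes d\mathbb P)$ by \eqref{eq:moments} and dominated convergence.

(ii) By (i) and \eqref{eq:identity}, an admissible policy is optimal exactly when $\pi_t=\Pi_t(Z_t)$ almost everywhere, that is, when it is $\pi^*$. For this policy,
\[
\int|\sigma^\top u|^2\pi^*_t(u)\,du=|k_t|^2Z_t^2+\frac{\tau d}{2A_t}.
\]
By Proposition~\ref{prop:mean}, it is admissible exactly when $\I(T)<\infty$.

(iii) Without randomization the feedback gives $Z_t=Z_0G_t/G_0$, so $\E\int_0^T|u_t|^2dt<\infty$ by \eqref{eq:moments}. The proofs of the martingale property and of \eqref{eq:square} apply unchanged when $\pi_t$ is a point mass. This feedback makes $R\equiv0$, so it is optimal.
\end{proof}

\section{The Critical Horizon}
\label{sec:horizon}

We now determine from the prior when $\I(T)$ is finite.

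\subsection{A Variational Formula}

For $j\in\mathbb Z^d$ let $K_j:=j+[0,1)^d$. Set
\[
\Lambda:=\{j:\nu(K_j)>0\},\qquad I(j):=-\log\nu(K_j)\ge0,
\]
and fix $j_0\in\Lambda$. For a finitely supported probability vector $p$ on $\Lambda$, write
\[
\bar p:=\sum_jp_j\,j,\qquad I(p):=\sum_jp_jI(j),\qquad N(p):=|\bar p|^2+\sum_jp_j|j|^2.
\]
Call $p$ \emph{feasible} for $a\in\Lambda\setminus\{0\}$ if $2a\cdot\bar p\ge|a|^2$. The point mass $\delta_a$ is feasible, and every feasible $p$ satisfies
\begin{equation}
\label{eq:feasible}
\sum_jp_j|j|^2\ge|\bar p|^2\ge\frac{|a|^2}4,\qquad N(p)\ge\frac{|a|^2}2.
\end{equation}

\begin{definition}[Critical horizon]
Let
\begin{equation}
\label{eq:Tstar}
\Theta(a):=\sup_{p\text{ feasible for }a}\frac{4I(a)-2I(p)}{N(p)},\qquad
T_*:=\liminf_{a\in\Lambda,\ |a|\to\infty}\Theta(a),
\end{equation}
with $T_*:=\infty$ when $\Lambda$ is finite.
\end{definition}

Taking $p=\delta_a$ shows that $T_*\in[0,\infty]$. The next two lemmas, which are versions of Laplace's method, connect \eqref{eq:Tstar} with $\I(T)$.

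\begin{lemma}[Estimate of $G$]
\label{lem:laplace}
Uniformly in $y\in\R^d$,
\[
\log G(0,y)=\inf_p\Big\{I(p)+\frac T2N(p)-y\cdot\bar p\Big\}+O(1+|y|),
\]
where $p$ ranges over all finitely supported probability vectors on $\Lambda$.
\end{lemma}

\begin{proof}
\emph{Discretization.} Let $\phi_j(z):=j\cdot z-T|j|^2/2-I(j)$ and $\hat h:=\sup_{j\in\Lambda}\phi_j$. The cube $K_j$ contributes $\exp(\phi_j(z)+O(1+|z|+|j|))$ to $F(T,z)$. We have $\phi_{j_0}(z)\ge-C(1+|z|)$ and $I\ge0$. Hence there is $L$ such that, whenever $|j|>L(1+|z|)$, both $\phi_j(z)$ and the logarithm of this contribution are at most $-T|j|^2/4$, which is less than $\phi_{j_0}(z)$.

So $\hat h$ is locally a maximum of finitely many affine functions, and its slopes at $z$ have norm at most $L(1+|z|)$. The distant cubes contribute $O(1)$ to $F(T,z)$ in total, and there are $O((1+|z|)^d)$ other cubes. Consequently
\begin{equation}
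\label{eq:hhat}
h_T(z)=\hat h(z)+O(1+|z|).
\end{equation}

\emph{Integration.} Let $z$ minimize $\hat h(z)+|z-y|^2/(2T)$. Comparison with the point $0$ gives $|z|\le C(1+|y|)$. The vector $c:=(y-z)/T$ is a subgradient of $\hat h$ at $z$. By a Gaussian shift,
\[
G(0,y)=e^{-T|c|^2/2}\,\E\exp\big(c\cdot W_T-h_T(z+W_T)\big).
\]
For an upper bound use \eqref{eq:hhat} and $\hat h(z+W_T)\ge\hat h(z)+c\cdot W_T$. For a lower bound use Jensen's inequality, \eqref{eq:grad} and \eqref{eq:hhat}. Together they give
\[
\log G(0,y)=-\hat h(z)-\frac T2|c|^2+O(1+|y|).
\]

\emph{Duality.} Since $y=z+Tc$, every $p$ satisfies
\[
I(p)+\frac T2N(p)-y\cdot\bar p=-\sum_jp_j\phi_j(z)+\frac T2|\bar p-c|^2-\frac T2|c|^2\ge-\hat h(z)-\frac T2|c|^2.
\]
The subgradient $c$ is a convex combination of the indices $j$ with $\phi_j(z)=\hat h(z)$. The weights of that combination give equality.
\end{proof}

\begin{lemma}[Estimate of the policy variance]
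\label{lem:variance}
For $a\in\Lambda$ and $t\in[0,T]$ put
\[
\Psi_t(a):=t|a|^2-2I(a)+\log G(0,2ta).
\]
Then, uniformly in $t$,
\[
\sup_{a\in\Lambda}e^{\Psi_t(a)-C(1+|a|)}\le\E\Big[\frac1{A_t}\Big]\le\Big(\sum_{a\in\Lambda}e^{\Psi_t(a)/2+C(1+|a|)}\Big)^2.
\]
\end{lemma}

\begin{proof}
Write $F_t=\sum_aF_t^a$ with $F_t^a:=\int_{K_a}e^{x\cdot Y_t-t|x|^2/2}\nu(dx)$. The Cameron--Martin formula and \eqref{eq:grad} give
\[
\E^\Q\Big[\frac{(F_t^a)^2}{F_T}\Big]=\int_{K_a}\!\int_{K_a}e^{t\,x\cdot x'}G\big(0,t(x+x')\big)\,\nu(dx)\,\nu(dx')=e^{\Psi_t(a)+O(1+|a|)}.
\]
Recall that $\E[1/A_t]=\E^\Q[F_t^2/F_T]$. The lower bound follows from $F_t\ge F_t^a$, and the upper bound from Minkowski's inequality in $L^2(F_T^{-1}d\Q)$.
\end{proof}

\begin{theorem}[Critical horizon]
\label{thm:horizon}
Under Assumption~\ref{assump:prior}, an admissible optimal policy exists if $0<T<T_*$, and none exists if $T>T_*$.
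\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we must decide whether $\I(T)$ is finite. Lemma~\ref{lem:laplace} gives, uniformly in $t\in[0,T]$,
\begin{equation}
\label{eq:Psi}
\Psi_t(a)=\inf_p\Big\{I(p)+\frac T2N(p)-2I(a)+t\big(|a|^2-2a\cdot\bar p\big)\Big\}+O(1+|a|).
\end{equation}

\emph{Existence.} Let $T<T'<T_*$. All but finitely many $a\in\Lambda$ have a feasible $p$ with $4I(a)-2I(p)\ge T'N(p)$. Inserting it into \eqref{eq:Psi} and using \eqref{eq:feasible},
\[
\Psi_t(a)\le-\frac{T'-T}4|a|^2+C(1+|a|).
\]
For each remaining $a$, $\Psi_t(a)$ is bounded in $t$. By Lemma~\ref{lem:variance}, $\E[1/A_t]$ is bounded on $[0,T]$.

\emph{Nonexistence.} Let $T_*<T'<T$ and $\varepsilon:=(T-T')/4$. There are infinitely many $a\in\Lambda$ with $\Theta(a)\le T'$. For such $a$, \eqref{eq:feasible} shows that
\[
I(p)+\frac T2N(p)-2I(a)\ge\varepsilon|a|^2\qquad\text{whenever }|a|^2-2a\cdot\bar p\le0.
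\]
The left side is convex in $p$. The constraint is affine and holds strictly at $\delta_a$. The Lagrange multiplier theorem for convex problems with a strictly feasible point \citep[Section 8.3]{luenberger1969} therefore gives $t_a\ge0$ such that
\[
I(p)+\frac T2N(p)-2I(a)+t_a\big(|a|^2-2a\cdot\bar p\big)\ge\varepsilon|a|^2\qquad\text{for all }p.
\]
At $p=\delta_a$ this reads $(T-t_a)|a|^2-I(a)\ge\varepsilon|a|^2$, so $t_a\le T$. By \eqref{eq:Psi},
\[
\Psi_{t_a}(a)\ge\varepsilon|a|^2-C(1+|a|).
\]
Pass to a sequence with $|a|\to\infty$ and $t_a\to t_0\in[0,T]$. By \eqref{eq:grad}, $|\partial_t\Psi_t(a)|\le C(1+|a|^2)$. Hence $\Psi_t(a)\ge\varepsilon|a|^2/2$ eventually along the sequence, for every $t$ in a fixed neighborhood of $t_0$ in $[0,T]$. By Lemma~\ref{lem:variance}, $\E[1/A_t]=\infty$ on that neighborhood.
\end{proof}

\subsection{Sharp Bounds}

Recall the tail variance \eqref{eq:Pstar}. A prior is log-concave if $\nu(\vartheta E+(1-\vartheta)E')\ge\nu(E)^\vartheta\nu(E')^{1-\vartheta}$ for compact sets $E,E'$ and $0<\vartheta<1$. By inner regularity, the same inequality then holds for the cubes $K_j$. Log-concave densities define log-concave priors \citep{prekopa1973}.

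\begin{theorem}[The constants $2$, $3$ and $7/2$]
\label{thm:sharp}
Let Assumption~\ref{assump:prior} hold, in any dimension, and use the conventions $1/0=\infty$ and $1/\infty=0$.
\begin{enumerate}
\item[(i)] Every prior satisfies $2/P_*\le T_*\le7/(2P_*)$.
\item[(ii)] Every log-concave prior satisfies $T_*\ge3/P_*$.
\item[(iii)] Suppose $\nu$ has a density $f$ with $-\log f(x)=\Gamma(x)+o(|x|^2)$ as $|x|\to\infty$, where $\Gamma$ is continuous and positively homogeneous of degree two. Then $T_*=7/(2P_*)$.
\item[(iv)] For each $c\in[2,7/2]$ there is a prior with $P_*=1$ and $T_*=c$. For $c\in[3,7/2]$ it can be chosen log-concave.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $P>0$ we have $\E\,e^{|\rho|^2/(2P)}=\sum_{a\in\Lambda}\exp(|a|^2/(2P)-I(a)+O_P(1+|a|))$. It follows that
\[
\kappa:=\frac1{P_*}=\liminf_{a\in\Lambda,\ |a|\to\infty}\frac{2I(a)}{|a|^2}.
\]
If $\Lambda$ is finite, then $\kappa=T_*=\infty$. So assume that $\Lambda$ is infinite.

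\emph{Upper bound.} Suppose $\kappa<\infty$, and let $\kappa':=(\kappa-\varepsilon)^+$ with $\varepsilon>0$. Then $I(j)\ge\kappa'|j|^2/2-C_\varepsilon$ on $\Lambda$. By \eqref{eq:feasible},
\[
\Theta(a)\le\frac{\big(4I(a)-\kappa'|a|^2/4+2C_\varepsilon\big)^+}{|a|^2/2}.
\]
Thus $T_*\le4\kappa-\kappa'/2$. Letting $\varepsilon\downarrow0$ gives $T_*\le7\kappa/2$.

\emph{General priors.} Fix $\vartheta\in(1/2,1)$. Any $p$ with $\bar p=\vartheta a+O(1)$ is feasible once $|a|$ is large. The choice $p=\vartheta\delta_a+(1-\vartheta)\delta_{j_0}$ gives
\begin{equation}
\label{eq:twopoint}
\Theta(a)\ge\frac{(4-2\vartheta)I(a)-C}{(\vartheta^2+\vartheta+o(1))|a|^2}.
\end{equation}
Hence $T_*\ge\kappa(2-\vartheta)/(\vartheta^2+\vartheta)$, which tends to $2\kappa$ as $\vartheta\downarrow1/2$.

\emph{Log-concave priors.} The set $\vartheta K_a+(1-\vartheta)K_{j_0}$ is a unit cube of mass at least $e^{-\vartheta I(a)-I(j_0)}$. It meets at most $2^d$ lattice cubes. One of them, $K_j$, has $I(j)\le\vartheta I(a)+C$ and $j=\vartheta a+O(1)$. The choice $p=\delta_j$ gives $T_*\ge\kappa(2-\vartheta)/(2\vartheta^2)$, which tends to $3\kappa$.

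\emph{Quadratic log-density.} Here $\Lambda$ contains all distant lattice points, and $I(j)=\Gamma(j)+o(|j|^2)$. A lattice point $j$ nearest to $\vartheta a$ has $I(j)=\vartheta^2I(a)+o(|a|^2)$. The choice $p=\delta_j$ gives $T_*\ge\kappa(2-\vartheta^2)/(2\vartheta^2)$, which tends to $7\kappa/2$.

This proves (i)--(iii). The priors for (iv) are constructed in Appendix~\ref{app:examples}.
\end{proof}

\begin{remark}[The endpoint]
At $T=T_*$ the criterion of Theorem~\ref{thm:main}(ii) still applies, and both outcomes occur. For a one-dimensional Gaussian prior, $\I(T_*)=\infty$ by \citet[proof of Proposition 4.10]{au2026}. Now take the density proportional to $e^{-x^2/2-|x|^{3/2}}$. Here $T_*=7/2$ and $I(j)=j^2/2+|j|^{3/2}+O(1+|j|)$. With $T=7/2$, insert the point mass at $\operatorname{sgn}(a)\lceil|a|/2\rceil$ into \eqref{eq:Psi}. The quadratic terms cancel and leave $\Psi_t(a)\le-|a|^{3/2}+C(1+|a|)$. So $\I(T_*)<\infty$ by Lemma~\ref{lem:variance}.
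\end{remark}

\section{Limiting Cases}
\label{sec:limits}

\subsection{Gaussian Priors}

Let $d=1$ and $\nu=\N(m_0,P_0)$, with posterior mean $m_t$ and variance $P_t$. Writing $v_t:=P_t(T-t)$, Gaussian integration gives
\[
A_t=\frac{\sqrt{1+2v_t}}{1+v_t}\exp\Big(-\frac{(T-t)m_t^2}{1+2v_t}\Big),\qquad k_t=-\frac{m_t}{1+2v_t}.
\]
These are the coefficients of \citet{au2026}, and $P_*=P_0$ returns the threshold $7/2$. Theorem~\ref{thm:main} adds that the value formula remains correct for $P_0T\ge7/2$, where no admissible policy attains it.

In any dimension, Theorem~\ref{thm:sharp}(iii) covers finite mixtures of nondegenerate Gaussian laws. For these, $P_*$ is the largest eigenvalue of any component covariance.

\subsection{Known Drift}

If $\nu$ is a point mass at $\rho$, then $k_t=-\rho$, $A_t=e^{-|\rho|^2(T-t)}$ and $T_*=\infty$. Formula \eqref{eq:candidate} becomes the policy of \citet{wang2020} and \citet{wang2019}.

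\section{Discussion}
\label{sec:discussion}

\subsection{Tails Determine Existence}

For a Gaussian prior the variance and the tail variance coincide, so the condition $P_0T<7/2$ looks like a limit on overall uncertainty. For other priors the two differ. A uniform prior of any width has $T_*=\infty$. Mixing it with an arbitrarily small Laplace component gives $T_*=0$. The loss of existence is due to randomization, since the unregularized optimizer is always admissible by Theorem~\ref{thm:main}(iii).

Formula \eqref{eq:Tstar} also explains why $P_*$ does not determine $T_*$. It compares the mass near a distant drift $a$ with the masses of drifts that average to about $a/2$. Gaussian priors put ample mass near $a/2$. A prior with long gaps may offer only a mixture of $a$ and a fixed point, and this lowers the constant to $2$.

\subsection{Beyond the Critical Horizon}

The candidate keeps an optimality property for $T>T_*$ if the integrability requirement is weakened. The class below is the analogue for randomized policies of the one in \citet{bauerle2026}.

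\begin{proposition}[Optimality in a larger class]
Under Assumption~\ref{assump:prior}, for every $T>0$, the policy $\pi^*$ uniquely minimizes $J$ among policies for which $X$ is a $\Q$-martingale and $\E[X_T^2]<\infty$. The minimum is \eqref{eq:value}.
\end{proposition}

\begin{proof}
In this class $AR$ is integrable by \eqref{eq:square}. By \eqref{eq:gibbs}, $J$ is then well defined and \eqref{eq:identity} holds. It remains to show that $\pi^*$ belongs to the class.

Under $\pi^*$ we have $A_tR_t=\tau d/2$. Stop \eqref{eq:local} at a further stopping time $S\le T$ and apply Fatou's lemma to get
\[
\E^\Q[Z_S^2/G_S]\le C_0:=A_0Z_0^2+\frac{\tau d}2\,T.
\]
Taking $S=T$ gives $\E[Z_T^2]<\infty$. For any event $E$, we have $\E^\Q[|Z_S|\mathbf 1_E]^2\le C_0\,\E^\Q[G_S\mathbf 1_E]$. The family $(G_S)$ is uniformly integrable under $\Q$, hence so is $(Z_S)$. The local martingale $Z$ is therefore a martingale.
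\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For every prior with finite second moment, the entropy-regularized Bayesian Markowitz problem has an explicit value and a single Gaussian candidate whose mean is the unregularized feedback. The candidate is admissible precisely when its variance is integrable. The horizon at which this fails is given by \eqref{eq:Tstar} and lies between $2/P_*$ and $7/(2P_*)$. Neither constant can be improved, and Gaussian priors attain the larger one.

\newpage
\appendix

\section{Proof of the Harnack Inequality}
\label{app:harnack}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
Put $\zeta:=(y'-y)/q$ and $\eta:=y/s$. Then $y-\theta y'=\theta q(\eta-\zeta)$, so
\[
\D=\frac q2\,\mathcal E,\qquad\mathcal E:=|\zeta|^2+\theta|\zeta-\eta|^2\ge\frac\theta2|\eta|^2.
\]
It follows that
\begin{equation}
\label{eq:Dlower}
\D\ge\frac{q|y|^2}{4st}\ge\frac{q|y|^2}{4t^2}.
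\end{equation}
Together with $|y'-y|^2\le2q\D$, this proves the second part of \eqref{eq:harnack}.

\emph{Reduction to a quadratic form.} Let $z$ minimize $h_t(z)+|z-y|^2/(2q)$, and let $c:=\nabla h_t(z)$, so that $y=z+qc$. By \eqref{eq:coercive},
\[
y\cdot z=|z|^2+q\,c\cdot z\ge|z|^2-C(1+|z|),
\]
and hence $|z|\le C(1+|y|)$. The semigroup property, a Gaussian shift, Jensen's inequality and \eqref{eq:grad} give
\begin{align*}
G(s,y)&=e^{-q|c|^2/2}\,\E\exp\big(c\cdot W_q-h_t(z+W_q)\big)\\
&\ge\exp\Big(-\frac q2|c|^2-h_t(z)-C\sqrt q\,(1+|y|)\Big).
\end{align*}
Convexity and $y'-z=q(\zeta+c)$ give $G(t,y')\le\exp(-h_t(z)-q\,c\cdot\zeta-q|c|^2)$. Therefore
\begin{equation}
\label{eq:ratio}
3\log\frac{G(t,y')}{G(s,y)}\le\frac q2\big(-6\,c\cdot\zeta-3|c|^2\big)+C\sqrt q\,(1+|y|).
\end{equation}

\emph{Bounding the form.} By \eqref{eq:coercive} and $T\ge t$,
\[
c\cdot y=c\cdot z+q|c|^2\ge\Big(\frac t2+q\Big)|c|^2-C(1+|y|).
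\]
Dividing by $t$,
\begin{equation}
\label{eq:ceta}
\theta\,c\cdot\eta\ge\Big(\frac32-\theta\Big)|c|^2-\frac{C(1+|y|)}t.
\end{equation}
Let $\beta:=7/(1+\theta)$, and split
\[
-6\,c\cdot\zeta=-(6-\beta\theta)\,c\cdot\zeta-\beta\theta\,c\cdot(\zeta-\eta)-\beta\theta\,c\cdot\eta.
\]
Apply the Cauchy--Schwarz inequality to the first two terms and \eqref{eq:ceta} to the third. Since
\[
(6-\beta\theta)^2+\beta^2\theta=\frac{36+\theta}{1+\theta},\qquad
3+\beta\Big(\frac32-\theta\Big)=\frac{27-8\theta}{2(1+\theta)},
\]
we obtain
\begin{align*}
-6\,c\cdot\zeta-3|c|^2
&\le|c|\sqrt{\frac{36+\theta}{1+\theta}\,\mathcal E}-\frac{27-8\theta}{2(1+\theta)}|c|^2+\frac{C(1+|y|)}t\\
&\le\frac{36+\theta}{54-16\theta}\,\mathcal E+\frac{C(1+|y|)}t.
\end{align*}
The last step maximizes over $|c|$. For $\theta\le1$, the coefficient of $\mathcal E$ is at most $37/38$.

\emph{Error terms.} We have $q/t\le1$, and $\sqrt q\,|y|/t\le2\sqrt\D$ by \eqref{eq:Dlower}. So $q(1+|y|)/t$ and $\sqrt q\,(1+|y|)$ are both at most $C(1+\sqrt\D)$. Now \eqref{eq:ratio} becomes
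\[
3\log\frac{G(t,y')}{G(s,y)}\le\frac{37}{38}\D+C\big(1+\sqrt\D\big)\le\frac{39}{40}\D+C.\qedhere
\]
\end{proof}

\section{Proof of Sharpness}
\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iv)]
It suffices to take $d=1$. Placing a prior on the first coordinate axis of $\R^d$ preserves $P_*$, $T_*$ and log-concavity. Let $a_n:=n!$ for $n\ge4$.

\emph{The range $2\le c\le3$.} Put $b:=2-c/2\in[1/2,1]$ and
\[
\nu\ \propto\ \delta_0+\sum_{n\ge4}\Big(e^{-a_n^2/2}\,\delta_{a_n}+e^{-ba_n^2/2}\,\delta_{a_n/2}\Big).
\]
Then $I=\psi+\text{const}$, where $\psi(0)=0$, $\psi(a_n)=a_n^2/2$ and $\psi(a_n/2)=ba_n^2/2$. We have $\psi(j)\ge j^2/2$ with equality at $a_n$, so $P_*=1$.

The choice $p=\delta_{a_n/2}$ gives $\Theta(a_n)\ge4-2b-o(1)=c-o(1)$. At the other atoms, \eqref{eq:twopoint} with $\vartheta\downarrow1/2$ gives $\liminf_n\Theta(a_n/2)\ge8b\ge4$. Hence $T_*\ge c$.

For the reverse inequality let $\gamma:=2-c/4$ and $n\ge5$. Every $j\in\Lambda$ satisfies
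\[
\psi(j)+\frac c2j^2\ge\gamma a_nj-2a_na_{n-1}.
\]
Indeed, for $j\le a_{n-1}$ the right side is nonpositive. For $j=a_n/2$ the left side equals $\gamma a_nj$. For $j\ge a_n$ the left side is at least $(1+c)j^2/2$, and $(1+c)/2\ge\gamma$ because $c\ge2$. Averaging over any $p$ feasible for $a_n$ gives, uniformly in $p$,
\[
I(p)+\frac c2N(p)\ge\Big(\frac\gamma2+\frac c8-o(1)\Big)a_n^2=(1-o(1))\,a_n^2=2I(a_n)-o(a_n^2).
\]
By \eqref{eq:feasible}, $\Theta(a_n)\le c+o(1)$. So $T_*=c$.

\emph{The range $3\le c\le7/2$.} Put $b:=7-2c\in[0,1]$. Let $L$ be the piecewise linear function that agrees with $x^2/2$ at the nodes $0,a_4,a_5,\dots$. Let $\nu$ have density proportional to $e^{-\psi}$ on $[0,\infty)$, where
\[
\psi(x):=(1-b)\frac{x^2}2+bL(x).
\]
The function $\psi$ is convex and increasing, so $\nu$ is log-concave. On $[a_n,a_{n+1}]$ its slope is at most $a_{n+1}=o(a_n^2)$. Hence $\psi(j+1)-\psi(j)=o(j^2)$ and
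\[
\psi(j)-C\le I(j)\le\psi(j)+o(j^2).
\]
Since $\psi(x)\ge x^2/2$ with equality at $a_n$, we have $P_*=1$.

Convexity gives $L(a/2)\le L(a)/2$ and $L(a)\ge a^2/2$. Thus
\begin{equation}
\label{eq:lc}
4\psi(a)-2\psi(a/2)\ge\frac74(1-b)a^2+\frac32ba^2=\frac c2a^2.
\end{equation}
The choice $p=\delta_{\lceil a/2\rceil}$ now gives $T_*\ge c$.

At $a=a_n$, \eqref{eq:lc} is an equality up to $o(a_n^2)$, because $L(a_n/2)=a_n(a_n-a_{n-1})/4$ for $n\ge5$. By Jensen's inequality and monotonicity, every feasible $p$ has $I(p)\ge\psi(a_n/2)-C$. With \eqref{eq:feasible}, this gives $\Theta(a_n)\le c+o(1)$. So $T_*=c$.
\end{proof}

\section{Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{p{2.4cm} p{9.4cm}}
\toprule
\multicolumn{2}{l}{\textbf{Filtering and control}} \\
\midrule
$Y,\ B$ & Observation process and randomization noise \\
$\Q$ & Measure under which $(Y,B)$ is a Brownian motion \\
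$h_t$ & The convex function $-\log G(t,\cdot)$ \\
$\Pi_t,\ \pi^*$ & Gaussian feedback and the policy it generates \\
$J,\ V$ & Cost and value \\
$\I(T)$ & Integral \eqref{eq:I} that decides existence \\
\midrule
\multicolumn{2}{l}{\textbf{Critical horizon}} \\
\midrule
$K_j,\ \Lambda$ & Unit cubes and the indices of those with positive mass \\
$I(j)$ & $-\log\nu(K_j)$ \\
$\bar p,\ N(p)$ & Mean of $p$; squared mean plus second moment \\
$\Theta(a)$ & Supremum in \eqref{eq:Tstar} \\
\bottomrule
\end{tabular}
\end{center}

\end{document}
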